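\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\title{Time-optimal control of systems with backlash:\\
a counterexample and a corrected maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time-optimal control of second order systems with one unilateral constraint and inelastic shocks. The maximum principle of de Pinho, Ferreira and Smirnov (arXiv:2401.08311, Theorem 2) is false as stated. It fails for a double integrator with a wall, where the multiplier of the normal velocity must jump at the impact. We prove a corrected version in which this multiplier is bounded but may be discontinuous at contact. We assume that, along the optimal trajectory, the control can pull strictly away from the wall at take-off times and their limits, and can push strictly against it at non-isolated contact times. The contact set is otherwise arbitrary. The multipliers are nontrivial, and they are nonzero at the final time if every landing has nonzero velocity. The proof is elementary and invokes no maximum principle.
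\end{abstract}

\section{Introduction}

A joint with backlash moves freely until it meets a stop. If $y$ is the coordinate normal to the stop, the motion is described informally by
$$
\ddot x=f(x,y,\dot x,\dot y,u),\quad \ddot y=g(x,y,\dot x,\dot y,u)-N,\quad y\le 0,\quad u\in U,
$$
where the reaction $N\ge0$ acts only at the wall $y=0$ and cancels the normal velocity. The theory of such systems goes back to Moreau \cite{Mor}, Schatzman \cite{Sch} and Monteiro Marques \cite{MM}. The Cauchy problem can have several solutions even for smooth data \cite{Bal}.

De Pinho, Ferreira and Smirnov \cite{PFS} define solutions as limits of motions with a stiff wall and study the time-optimal problem. Put $z=(x,y,v,w)$, where $v=\dot x$, $w=\dot y$, and
$$
\lambda=(q,\sigma,p,r),\qquad H(z,\lambda,u)=\langle q,v\rangle+\sigma w+\langle p,f\rangle+rg .
$$
Their main result is Theorem 2 of \cite{PFS} (we refer to the text of January 2024). Under an assumption on the extremals of the stiff systems, it asserts that some optimal process $(\bar z,\bar u)$ on $[0,\hat T]$ has multipliers $q,p,r\in AC$ and $\sigma,\mu\in BV$ such that
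\begin{eqnarray}
&& \dot q=-\partial_xH,\qquad \dot p=-\partial_vH,\label{qp}\\
&& d\sigma=-\partial_yH\,dt+d\mu,\quad \dot r=-\partial_wH,\quad d\mu=0\ \text{ where }\bar y<0,\label{old}\\
&& \max_{u\in U}H(\bar z,\lambda,u)=H(\bar z,\lambda,\bar u)\equiv\bar H\ge0\quad\text{a.e.},\label{max}\\
&& |\lambda(\hat T)|=1.\label{norm}
\end{eqnarray}

\emph{This statement is false, so no proof of it at full strength exists.} Theorem \ref{counter} gives boundary data for the first example of \cite{PFS} for which (\ref{qp})--(\ref{max}) force $\lambda=0$. The obstruction is the continuity of $r$. The counterexample uses only Theorem \ref{conv} and can be read right after it.

We prove a corrected statement instead. In Theorem \ref{main} we keep (\ref{qp}) and (\ref{max}), impose (\ref{old}) only where $\bar y<0$, and add conditions on the contact set. The result applies to every optimal process that satisfies the two strict inequalities of Section 4. These replace the assumption of \cite{PFS}. We do not claim that they follow from it, and we do not know whether they can be removed. In general we obtain only $r\in L_\infty$ and $\lambda\ne0$. Theorem \ref{extra} recovers (\ref{norm}) when all landings have nonzero velocity, and Example 2 shows that (\ref{norm}) can fail otherwise. It also recovers bounded variation in two cases with finitely many impacts.

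Jumps of the adjoint at collisions are familiar from the hybrid maximum principle, which treats finitely many transitions; see \cite{DK} and, for transversal collisions, \cite[Theorem 3.1]{Hu}. Here impacts may accumulate and contact may be sustained.

The simplification with respect to \cite{PFS} is that we never differentiate the stiff force. We freeze the contact set, let the speed of time vary, and penalize the constraints quadratically. The resulting problems are smooth and have a free end point. So we need no nonsmooth maximum principle, no density points and no limits of adjoint measures. The tools are classical. The change of time is due to Dubovitskii and Milyutin and is applied to hybrid systems in \cite{DK}. Penalties with a localizing term appear in \cite{McS,Bar}, and freezing the active set is standard for complementarity constraints \cite{SS}. The estimate that makes them work here comes from differentiating $\sigma y+rw$.

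\vspace{5mm}

We write $a_\pm=\max\{\pm a,0\}$, $|E|$ for the measure of a set $E$ and $\chi_E$ for its characteristic function. The letters $C,c$ denote positive constants that may change from line to line. A \emph{process} is a pair of bounded measurable functions $(z,u)$ on an interval $[0,T)$ with $u(t)\in U$, and $z(T)$ means $z(T-0)$. Velocities are taken right continuous. Subsequences are not relabeled.

\section{Definition of solution}

The data are those of \cite{PFS}. We have $x,v\in R^n$ and $y,w\in R$, the set $U\subset R^m$ is convex and compact, and
$$
f=f_1+f_2w+f_3u,\qquad g=g_1+g_2w+g_3u,\qquad |f|+|g|\le C(1+|z|),
$$
where $f_i,g_i$ are $C^1$ functions of $(x,y,v)$. Put $F=(v,w,f,g)$, so that $H=\langle\lambda,F\rangle$. The initial point $z_0$ and the target $z_1$ satisfy $y_0<0$ and $y_1<0$.

As in \cite{PFS}, a \emph{Moreau--Schatzman--Monteiro Marques (MSMM) process} is one with $x,y,v\in AC$, $w\in BV$, $z(0)=z_0$ and
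\begin{eqnarray*}
&&\dot x=v,\quad \dot y=w,\quad \dot v=f,\quad dw=g\,dt-d\nu,\\
&& y\le0,\quad d\nu\ge0,\quad y\,d\nu=0,\quad y(t)=0\Rightarrow w(t)=0 .
\end{eqnarray*}
The stiff system is
\begin{equation}\label{stiff}
\dot x=v,\quad \dot y=w,\quad \dot v=f,\quad \dot w=g-\gamma y_+w_+,\quad z(0)=z_0 .
\end{equation}

\begin{definition}[\cite{PFS}]
A \emph{backlash process} is a limit of processes $(z_\gamma,u_\gamma)$ of (\ref{stiff}) along a sequence $\gamma\to\infty$. Here $x_\gamma,y_\gamma,v_\gamma$ converge uniformly, $w_\gamma$ weakly* in $BV$ and $u_\gamma$ weakly* in $L_\infty$.
\end{definition}

Nothing below changes if $\gamma$ must be taken from a prescribed sequence. The next result is \cite[Theorem 1]{PFS} for constant $U$. We include a proof. Its compactness part follows \cite{PFS}, while the treatment of the wall is shorter.

\begin{theorem}\label{conv}
The solutions of (\ref{stiff}) on $[0,T)$ are uniformly bounded. Every sequence of processes of (\ref{stiff}) with $\gamma\to\infty$ has a subsequence converging to an MSMM process in the above sense, with $w_\gamma$ converging also in $L_1$.
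\end{theorem}

\begin{proof}
Since $-\gamma y_+w_+^2\le0$, we have $\langle z_\gamma,\dot z_\gamma\rangle\le C(1+|z_\gamma|^2)$, so $z_\gamma$ is bounded. By the equation for $w$, the nondecreasing functions $\nu_\gamma(t)=\int_0^t\gamma (y_\gamma)_+(w_\gamma)_+$ are bounded too. The Arzel\`a--Ascoli and Helly theorems and weak* compactness give a convergent subsequence. The equations pass to the limit because $F$ is affine in $u$.

From $\frac\gamma2(y_\gamma)_+^2\le\nu_\gamma\le C$ we get $y\le0$. On a compact interval where $y<0$, $\nu_\gamma$ is constant for large $\gamma$, so $y\,d\nu=0$. The stiff force vanishes when $w_\gamma<0$. Hence the functions $(w_\gamma)_-$ are equi-Lipschitz and $w_-$ is continuous. If $y(t)=0$, then $w(t-0)\ge0\ge w(t+0)$, and the continuity of $w_-$ gives $w(t+0)=0$.
\end{proof}

\subsection*{Comparison with MSMM solutions}

Let $Z$ be a closed subset of $[0,T)$ with $0\notin Z$. We call the components of its complement \emph{flights}. A left end $a\in Z$ of a flight is a \emph{take-off}, and a right end $b\in Z$ is a \emph{landing}. An \emph{accumulation time} is a time all of whose neighborhoods meet infinitely many flights. Let $a(t)$ be the largest point of $Z\cup\{0\}$ not exceeding $t$. A process \emph{has pattern $Z$} if
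\begin{equation}\label{reset}
\begin{array}{l}
(x,v)(t)=(x_0,v_0)+\int_0^t\alpha\,(v,f)\,ds,\\[2mm]
(y,w)(t)=(y_0,w_0)\chi_{\{a(t)=0\}}+\int_{a(t)}^t\alpha\,(w,g)\,ds
\end{array}
\end{equation}
holds with $\alpha\equiv1$, and
\begin{equation}\label{constr}
y\le0,\qquad y(b-0)=0\ \text{ at every landing},\qquad g\ge0\ \text{ a.e. on }Z .
\end{equation}

Such a process is an MSMM process. Indeed, $w(b-0)\ge0$ at every landing, so we can take for $d\nu$ the measure $\chi_Zg\,dt$ plus atoms of mass $w(b-0)$ at the landings. A zero of $y$ inside a flight is a maximum, so $w=0$ there. Conversely, an MSMM process has pattern $\{y=0\}$, because $\dot w=0$ a.e. on this set.

Let $G^-(z)$ and $G^+(z)$ be the minimum and the maximum of $g_1+g_3u$ over $u\in U$. They are continuous functions of $(x,y,v)$.

\begin{theorem}\label{back}
Let $(z,u)$ have pattern $Z$ and $y(T)<0$. If $G^-(z(t))<0<G^+(z(t))$ at every accumulation time $t$, then $(z,u)$ is a backlash process.
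\end{theorem}

\begin{proof}
Call an MSMM process \emph{approximable} if it is an $L_1$ limit of processes of (\ref{stiff}) with $\gamma\to\infty$. This property is preserved by $L_1$ limits. By Theorem \ref{conv}, approximable processes are backlash processes. By uniform boundedness there is a largest $\tau\le T$ such that $(z,u)$ is approximable on $[0,\tau)$. Suppose that $\tau<T$.

\emph{Step 1. Let $(\tilde z,\tilde u)$ be a process on $[0,\tau+\delta)$ equal to $(z,u)$ on $[0,\tau)$. If it has a pattern with only finitely many flights after $\tau$, then it is approximable.}

Continue the approximating controls by $\tilde u$ after $\tau$. Theorem \ref{conv} gives an approximable process $(z^*,\tilde u)$. Let $t_0\ge\tau$ be the largest time with $z^*=\tilde z$ on $[0,t_0)$, and suppose that $t_0<\tau+\delta$. Then $z^*(t_0)=\tilde z(t_0)$, by continuity or by the shock law. Put $D(t)=\int_{t_0}^t|w^*-\tilde w|$. By the Gronwall inequality the other components differ by at most $CD(t)$, so
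$$
\int_{t_0}^t|g(z^*,\tilde u)-g(\tilde z,\tilde u)|\,ds\le CD(t).
$$
A short interval to the right of $t_0$ lies either in the pattern of $\tilde z$ or in one of its flights.

In the first case $\tilde y=\tilde w=0$ and $g(\tilde z,\tilde u)\ge0$. Integrating from the last zero of $y^*$ in $[t_0,t]$ gives $w^*(t)\ge-CD(t)$. Also $\int_{t_0}^tw^*=y^*(t)\le0$. Hence
\begin{equation}\label{D}
D(t)\le2C(t-t_0)D(t),
\end{equation}
and $D=0$ near $t_0$.

In the second case $w^*-\tilde w\le CD$, because the reaction is nonnegative. If $y^*(t)=0$, then $\int_{t_0}^t(w^*-\tilde w)=-\tilde y(t)\ge0$, and (\ref{D}) holds again. So on a short interval $z^*=\tilde z$ up to the last zero of $y^*$, if there is one. After it both solve $\dot z=F(z,\tilde u)$ from the same point.

Both cases contradict the choice of $t_0$. Thus $z^*=\tilde z$.

\emph{Step 2.} By Step 1 and the maximality of $\tau$, flights accumulate at $\tau$ from the right. So $\tau\in Z$, and there are arbitrarily small $\delta>0$ with $\tau+\delta\in Z$. Choose $u_\pm\in U$ and a ball $B$ centered at $z(\tau)$ such that $\pm g(\zeta,u_\pm)\ge c$ for $\zeta\in B$. By (\ref{reset}), $|z(t)-z(\tau)|\le C\delta$ on $[\tau,\tau+\delta]$.

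Given $\epsilon\in(0,1)$, let $S$ be a union of all but finitely many of the flights in this interval, with $|S|\le\epsilon\delta$. Put $\theta=0$ on $S$ and $\theta=1-\epsilon$ elsewhere. On $[\tau,\tau+\delta)$ set
$$
\tilde y=\theta y,\qquad\tilde w=\theta w,\qquad\tilde u=\theta u+(1-\theta)e,\qquad e(t)\in U,
$$
and let $(\tilde x,\tilde v)$ solve their equations starting from $(x,v)(\tau)$. Since $\int(1-\theta)\le2\epsilon\delta$, the Gronwall inequality gives
\begin{equation}\label{close}
|\tilde z(t)-z(t)|\le C\delta\,(1-\theta(t)),
\end{equation}
with $C$ independent of $e$, $\epsilon$ and $\delta$. We want $g(\tilde z,\tilde u)=\theta g(z,u)$, that is,
\begin{equation}\label{feed}
g(\tilde z,e)=\frac{\theta}{1-\theta}\big(g(z,u)-g(\tilde z,u)\big).
\end{equation}
Truncate the right-hand side to $[-c,c]$ and solve for $e$ in the segment $[u_-,u_+]$. This gives a feedback that is measurable in $t$ and Lipschitz in $\tilde z\in B$. Fix $\delta$ small, independently of $\epsilon$. By (\ref{close}), the closed-loop solution stays inside $B$ and the truncation is inactive. So (\ref{feed}) holds.

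Thus $(\tilde z,\tilde u)$ has pattern $Z\cup S$ on $[0,\tau+\delta)$, and it is approximable by Step 1. It tends to $(z,u)$ in $L_1$ as $\epsilon\to0$. This contradicts the maximality of $\tau$.
\end{proof}

\section{Approximating problem}

Let $(\bar z,\bar u)$ be a backlash process that reaches $z_1$ in the least time $\hat T$, and fix $Z=\{t:\bar y(t)=0\}$. We regard (\ref{reset}) as a system on $[0,\hat T)$ with control $\omega=(\alpha,\alpha u)$ in the convex compact set
$$
\Omega=\{(\alpha,\alpha u):\ 1/2\le\alpha\le2,\ u\in U\}.
$$
Note that $\alpha F(z,u)$ is linear in $\omega$.

System (\ref{reset}) is a Volterra equation. By Picard iteration and the Gronwall inequality, it has a unique bounded solution for each $\omega$, and these solutions are uniformly bounded. Weak convergence of controls in $L_2$ implies uniform convergence of solutions. This follows from the same inequality, since a bounded weakly null sequence has primitives tending uniformly to zero. The control $\bar\omega=(1,\bar u)$ produces $\bar z$.

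Summing over the landings $b$, put
\begin{eqnarray*}
P(\omega)&=&|z(\hat T)-z_1|^2+\sum_by(b-0)^2+\int_0^{\hat T}y_+^2\,dt+\int_Z(\alpha g)_-^2\,dt,\\
J_k(\omega)&=&\int_0^{\hat T}\alpha\,dt+\frac12\|\omega-\bar\omega\|_{L_2}^2+\frac k2P(\omega).
\end{eqnarray*}
On a flight with take-off $a$ we have $|y(t)|\le C(t-a)$, so the series converges uniformly in $\omega$. Hence $P$ and $J_k$ are weakly lower semicontinuous. Let $\omega_k=(\alpha_k,\alpha_ku_k)$ minimize $J_k$ over the controls with $\|\omega-\bar\omega\|_{L_2}\le\varepsilon$, and let $z_k$ be its trajectory. The radius $\varepsilon$ is chosen in the next section.

For $h_k>0$ and $\beta_k=kh_k$, define $\lambda_k=(q_k,\sigma_k,p_k,r_k)$ by
\begin{equation}\label{adj}
\begin{array}{ll}
\lambda_k(\hat T)=-\beta_k(z_k(\hat T)-z_1),&\\[1mm]
\dot q_k=-\alpha_k\partial_xH,\quad\dot p_k=-\alpha_k\partial_vH&\text{on }[0,\hat T],\\[1mm]
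\dot\sigma_k=-\alpha_k\partial_yH+\beta_k(y_k)_+,\quad\dot r_k=-\alpha_k\partial_wH&\text{on flights},\\[1mm]
\sigma_k(b-0)=-\beta_ky_k(b-0),\quad r_k(b-0)=0&\text{at landings},\\[1mm]
\sigma_k=0,\quad r_k=\beta_k(\alpha_kg(z_k,u_k))_-&\text{on }Z,
\end{array}
\end{equation}
with the derivatives of $H$ taken at $(z_k,\lambda_k,u_k)$. This is a linear Volterra system in backward time. It has a unique bounded solution, which is proportional to $h_k$. We choose $h_k$ so that
\begin{equation}\label{nk}
h_k+|\lambda_k(\hat T)|+\|r_k\|_{L_1}=1 .
\end{equation}

Suppose that $\|\omega_k-\bar\omega\|_{L_2}<\varepsilon$. Given a control $\omega$, let $\delta$ denote the derivative at $\omega_k$ in the direction $\omega-\omega_k$. Then $\delta z$ solves the linearization of (\ref{reset}) with forcing $\Delta=\alpha F(z_k,u)-\alpha_kF(z_k,u_k)$. In particular, $\delta y=\delta w=0$ on $Z$ and at the start of each flight. From (\ref{adj}) we get, almost everywhere,
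\begin{eqnarray*}
&&\tfrac d{dt}\langle\lambda_k,\delta z\rangle=\langle\lambda_k,\Delta\rangle+\beta_k(y_k)_+\delta y\quad\text{on flights},\\
&&\tfrac d{dt}\big(\langle q_k,\delta x\rangle+\langle p_k,\delta v\rangle\big)=\langle\lambda_k,\Delta\rangle-r_k\,\delta(\alpha g)\quad\text{on }Z .
\end{eqnarray*}
The integrals of the left-hand sides add up to
$$
\langle\lambda_k,\delta z\rangle(\hat T)+\sum_b(\sigma_k\delta y)(b-0).
$$
Inserting the values from (\ref{adj}), we obtain $\frac12\beta_k\,\delta P=-\int_0^{\hat T}\langle\lambda_k,\Delta\rangle\,dt$. Since $\delta J_k\ge0$ for every control $\omega$, we conclude that for a.e. $t$ and all $\omega=(\alpha,\alpha u)\in\Omega$,
\begin{equation}\label{stat}
\alpha H(z_k,\lambda_k,u)-\alpha_kH(z_k,\lambda_k,u_k)\le h_k\big(\alpha-\alpha_k+\langle\omega_k-\bar\omega,\omega-\omega_k\rangle\big).
\end{equation}

\section{Main assumption}

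We assume that the optimal process satisfies
\begin{equation}\tag{A}
\begin{array}{ll}
G^+(\bar z(t))>0&\text{at every non-isolated point of }Z,\\[1mm]
G^-(\bar z(t))<0&\text{at every take-off and every limit of take-offs}.
\end{array}
\end{equation}

Condition (A) holds for all processes if $G^-<0<G^+$ on the wall. In general it excludes only equality, because the non-strict inequalities always hold. Indeed, $G^->0$ at a take-off would give $\bar y>0$ just after it. On an interval where $G^+<0$, no flight can both take off and land, and $Z$ has measure zero by (\ref{constr}). Such an interval therefore contains at most one point of $Z$.

We now show that (A) implies $\omega_k\to\bar\omega$. The accumulation times form a compact set on which both inequalities in (A) apply. Choose $\varepsilon$ so small that $G^-<0<G^+$ at these times along every solution of (\ref{reset}) with $\|\omega-\bar\omega\|_{L_2}\le\varepsilon$. If such a control has $P(\omega)=0$, the change of time $t\mapsto\int_0^t\alpha$ turns it into a process that has a pattern and ends at $z_1$. This is a backlash process by Theorem \ref{back}, so $\int_0^{\hat T}\alpha\ge\hat T$.

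Since $J_k(\omega_k)\le J_k(\bar\omega)=\hat T$, we have $P(\omega_k)\to0$. So $P$ vanishes at every weak limit point of $\omega_k$, and $\liminf\int_0^{\hat T}\alpha_k\ge\hat T$. Using $J_k(\omega_k)\le\hat T$ again, we get
$$
\omega_k\to\bar\omega\ \text{ in }L_2,\qquad z_k\to\bar z\ \text{ uniformly}.
$$
In particular, (\ref{stat}) holds for large $k$.

\section{Necessary conditions}

\begin{theorem}\label{main}
Let $(\bar z,\bar u)$ be a time-optimal backlash process satisfying {\rm (A)}. Then there exist a constant $\bar H\ge0$ and a function $\lambda=(q,\sigma,p,r)$, not almost everywhere zero, with the following properties.
\begin{enumerate}
\item[\rm(i)] The functions $q,p$ are Lipschitz, $r\in L_\infty$, and (\ref{qp}) and (\ref{max}) hold a.e. on $[0,\hat T]$.
\item[\rm(ii)] On each flight $\sigma$ and $r$ are Lipschitz, $\dot\sigma=-\partial_yH$ and $\dot r=-\partial_wH$.
\item[\rm(iii)] Almost everywhere on $Z$ we have $\sigma=0$, $r\ge0$ and $r\,g(\bar z,\bar u)=0$.
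\item[\rm(iv)] At every landing, $r(b-0)\,\bar w(b-0)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $h_k\to\bar H$ and $\omega_k\to\bar\omega$ a.e. All estimates are for large $k$. Constants $C_I$ may depend on the flight $I$, while $C$ and $c$ do not.

\emph{Step 1. Convergence inside the flights.} The equations for $q_k,p_k$ do not contain $\sigma_k$. So $q_k,p_k$ are uniformly bounded, by (\ref{nk}) and the Gronwall inequality. On flights,
\begin{equation}\label{E}
\dot\sigma_k=\beta_k(y_k)_++O(1+|r_k|),\qquad\dot r_k=-\alpha_k\sigma_k+O(1+|r_k|),
\end{equation}
and the error terms are bounded in $L_1$.

Take a compact interval where $\bar y<0$ and a point $t_1$ in it. There $(y_k)_+=0$, so
$$
\sigma_k(t)=\sigma_k(t_1)+O(1),\qquad r_k(t)=r_k(t_1)-\sigma_k(t_1)\int_{t_1}^t\alpha_k\,ds+O(1).
$$
Since $\|r_k\|_{L_1}\le1$ and $1/2\le\alpha_k\le2$, the numbers $r_k(t_1)$ and $\sigma_k(t_1)$ are bounded. Thus the $\lambda_k$ are bounded and equi-Lipschitz on the interval. A subsequence converges, uniformly on every such interval, to a solution $\lambda$ of $\dot\lambda=-\partial_zH(\bar z,\lambda,\bar u)$. This system is linear with bounded coefficients, which gives (ii).

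Let $I$ be a flight with ends $a<b$ and midpoint $t_1$. As $\beta_k(y_k)_+\ge0$, (\ref{E}) gives $\sigma_k\le C_I$ on $(a,t_1]$ and $\sigma_k\ge-C_I$ on $[t_1,b)$. Integrate the equation for $r_k$ from $t_1$ and, if $b$ is a landing, also from $r_k(b-0)=0$. We get
\begin{equation}\label{one}
r_k\le C_I\ \text{ on }I,\qquad|r_k|\le C_I\ \text{ on }[t_1,b).
\end{equation}

\emph{Step 2. Estimates at the wall.} Put $\eta_k(t)=h_k+|p_k(t)|$. Taking $\alpha=\alpha_k(t)$ in (\ref{stat}) and maximizing over $u$, we obtain
\begin{equation}\label{M}
\Gamma_k:=\max\{r_kG^-(z_k),\,r_kG^+(z_k)\}\le r_k(g_1+g_3u_k)+C\eta_k .
\end{equation}
On $Z$ we have $w_k=0$, $r_k\ge0$ and $r_kg\le0$. By (A), $G^+(z_k)\ge c$ on $Z$ outside its countably many isolated points. Hence
\begin{equation}\label{onZ}
0\le r_k\le C\eta_k\quad\text{a.e. on }Z .
\end{equation}

On a flight with take-off $a$, consider $V_k=\sigma_ky_k+r_kw_k$. We have $V_k(a+0)=0$, and $V_k(b-0)=-\beta_ky_k(b-0)^2\le0$ at a landing. By (\ref{adj}) and (\ref{M}),
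\begin{eqnarray}
\dot V_k&=&\alpha_k\big(r_k(g_1+g_3u_k)-y_k\partial_yH-w_k\langle f_2,p_k\rangle\big)+\beta_k(y_k)_+^2\nonumber\\
&\ge&\alpha_k\big(\Gamma_k-C_0|y_k||r_k|-C\eta_k\big),\label{V}
\end{eqnarray}
with a constant $C_0$ independent of $k$ and of the flight.

All but finitely many flights have both ends in $Z$, and are so short and so close to the accumulation times that $\pm G^\pm(z_k)\ge c$ and $C_0|y_k|\le c/2$ on them. This holds for all $k$ beyond one common threshold. Call these flights \emph{short}. On them $\Gamma_k\ge c|r_k|$, and integrating (\ref{V}) gives
\begin{equation}\label{short}
\int_I|r_k|\,dt\le C\int_I\eta_k\,dt\le C|I|\qquad\text{for every short flight }I.
\end{equation}

Now let $I$ be any flight with take-off $a$. Near $a$ we have $G^-(z_k)\le-c_I<0$ and $C_0|y_k|\le c_I/2$. There $\Gamma_k\ge c_I|r_k|-C_I$, by (\ref{one}). So (\ref{V}) gives, for $t$ near $a$,
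\begin{equation}\label{start}
\limsup_{k\to\infty}\int_a^t|r_k|\,ds\le C_I\big(t-a+|\sigma(t)\bar y(t)+r(t)\bar w(t)|\big).
\end{equation}
The right-hand side tends to $0$ as $t\downarrow a$.

\emph{Step 3. Passage to the limit.} By Step 1, (\ref{one}) and (\ref{start}), $r_k\to r$ in $L_1$ on each flight. By (\ref{short}), the same holds on the union of the flights. On $Z$ put $\sigma=0$. By (\ref{onZ}) we may assume that $r_k\to r$ weakly* in $L_\infty(Z)$. The functions $r_k$ are then uniformly integrable, so $q_k,p_k$ are equicontinuous and we may assume that they converge uniformly.

The coefficients of $\lambda_k$ in (\ref{adj}) and (\ref{stat}) converge boundedly a.e. So we obtain (\ref{qp}). Integrate (\ref{stat}) over measurable subsets of $Z$ and of compact intervals where $\bar y<0$, with $\omega$ in a countable dense subset of $\Omega$. In the limit we find that, for a.e. $t$,
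$$
\alpha H(\bar z,\lambda,u)-H(\bar z,\lambda,\bar u)\le\bar H(\alpha-1)\qquad\text{for all }\alpha\in[1/2,2],\ u\in U .
$$
The choice $\alpha=1$ gives the maximum condition. The choice $u=\bar u(t)$ gives $H(\bar z,\lambda,\bar u)=\bar H$. This proves (\ref{max}). On $Z$ the inequalities $r_k\ge0$ and $r_kg\le0$ pass to the limit. Since $g(\bar z,\bar u)\ge0$ there, (iii) follows.

Estimates (\ref{onZ}) and (\ref{short}) hold in the limit with $\eta=\bar H+|p|$. On a short flight, (ii) and (\ref{short}) show that $r$ differs by at most $C|I|$ from an affine function. The modulus of that function has bounded mean on $I$, and therefore bounded maximum. So $r\in L_\infty$ and $q,p$ are Lipschitz, which completes (i).

Suppose that $\lambda=0$ a.e. Then $\bar H=0$ by (\ref{max}), $\lambda_k(\hat T)\to0$, and $\eta_k\to0$ uniformly. So $r_k\to0$ in $L_1$ on the flights and, by (\ref{onZ}), on $Z$. This contradicts (\ref{nk}).

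Finally, let $\bar w(b-0)>0$ at a landing. Then $y_k$ increases on a fixed interval ending at $b$. If $y_k(b-0)\le0$, then $(y_k)_+=0$ on $[t_1,b)$. Otherwise $\sigma_k(b-0)<0$. In both cases (\ref{E}) gives $\sigma_k\le C_I$ on $[t_1,b)$. The lower bound was found in Step 1. Hence $|r_k(t)|\le C_I(b-t)$ there, and (iv) follows.
\end{proof}

\section{The cases of nonzero landing velocities and of finitely many flights}

\begin{theorem}\label{extra}
Let $(\bar z,\bar u)$ be a time-optimal backlash process satisfying {\rm (A)}, and let $\lambda$ be the multiplier constructed above.
\begin{enumerate}
\item[\rm(a)] If $\bar w(b-0)>0$ at every landing, then $\lambda(\hat T)\neq0$. So (\ref{norm}) holds after scaling.
\item[\rm(b)] Suppose that $Z$ is finite, or that $m=1$, there are finitely many flights, and $G^-(\bar z)<0<G^+(\bar z)$ on $Z$. Then $\sigma,r\in BV$ and
$$
d\sigma=-\partial_yH\,dt+d\mu,\qquad dr=-\partial_wH\,dt+d\kappa,
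$$
where the measures $d\mu$ and $d\kappa$ are supported on $Z$.
\end{enumerate}
\end{theorem}

When both parts apply, we recover the whole conclusion of \cite[Theorem 2]{PFS}, except that $r$ is of bounded variation and its equation contains $d\kappa$.

\begin{proof}
(a) Suppose that $\lambda(\hat T)=0$. On each flight $\lambda$ solves a linear homogeneous system. So it vanishes on the last flight, and $\bar H=0$. Let $\tau$ be the least time such that $\lambda=0$ a.e. on $[\tau,\hat T]$. Then $\tau>0$, $\tau\in Z$ and $q(\tau)=p(\tau)=0$.

If $\tau$ is a landing, then $r(\tau-0)=0$ by (iv), and (\ref{max}) gives $\sigma(\tau-0)\bar w(\tau-0)=0$. So $\lambda$ vanishes on the flight ending at $\tau$, a contradiction.

Otherwise there are arbitrarily small $\delta>0$ such that $K=[\tau-\delta,\tau]$ consists of points of $Z$ and whole short flights. The limits of (\ref{onZ}) and (\ref{short}) give $\int_K|r|\le C\int_K|p|$. By (\ref{qp}),
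$$
\max_K(|q|+|p|)\le C\delta\max_K(|q|+|p|).
$$
For small $\delta$ it follows that $q,p,r$, and then $\sigma$, vanish a.e. on $K$. This is again a contradiction.

(b) By (ii) and (iii), it suffices to show that $r$ agrees a.e. with a Lipschitz function on each interval of $Z$. If $Z$ is finite, there is nothing to prove. In the second case $g_3\ne0$ on $Z$, so $\rho=-\langle p,f_3\rangle/g_3$ is Lipschitz there, and $\bar u$ maximizes $(r-\rho)g$. If $r<\rho$, then $g=G^-<0$, which (\ref{constr}) excludes. If $r>\rho$, then $g=G^+>0$, so $r=0$ by (iii). As $r\ge0$, we get $r=\rho_+$ a.e. on $Z$.
\end{proof}

\section{Examples}

\subsection{Example 1}

Consider the system of \cite[Example 1]{PFS} with the following boundary data:
\begin{equation}\label{ex}
\begin{array}{l}
T\to\min,\qquad\ddot y=u-N,\qquad y\le0,\qquad|u|\le1,\\[1mm]
(y,w)(0)=(-7/2,\,3),\qquad(y,w)(T)=(-1,\,0).
\end{array}
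\end{equation}

\begin{theorem}\label{counter}
Problem (\ref{ex}) satisfies the hypotheses of \cite[Theorem 2]{PFS} and has exactly one optimal process. For this process, every solution of (\ref{old}) and (\ref{max}) with $r$ continuous vanishes where $\bar y<0$. In particular, (\ref{norm}) fails.
\end{theorem}

\begin{proof}
The main assumption of \cite{PFS} holds if the set $E=\{y\ge0,\ w=0\}$ has measure zero along the extremals of (\ref{stiff}). We repeat the verification given there. Such an extremal has a nowhere vanishing adjoint $(s,r)$ with $\dot r=-s+\gamma h_wy_+r$, where $0\le h_w\le1$, and $u={\rm sign}\,r$ where $r\ne0$. Almost everywhere on $E$ we get in turn $\dot w=0$, $u=0$, $r=0$, $\dot r=0$ and $s=0$. So $|E|=0$.

Take any MSMM process that reaches the target. Before its first contact,
$$
w\ge3-t,\qquad-\tfrac72+3t-\tfrac12t^2\le y\le-\tfrac72+3t+\tfrac12t^2 .
$$
The lower bound for $y$ is positive at $t=2$. So $w>1$ until the first contact, and the target cannot be reached without a contact. By the upper bound, the first contact occurs at $t\ge1$, with equality only if $u=1$ a.e. on $[0,1]$.

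After its last contact the process moves freely from $(0,0)$ to $(-1,0)$ in some time $L$. Counting time from that contact, $\int_0^Lu=0$ and $\int_0^L(L-t)u=-1$. Hence
$$
1=\int_0^L(t-L/2)\,u\,dt\le L^2/4 .
$$
So $L\ge2$, with equality only for $u={\rm sign}(t-1)$. Therefore $T\ge3$, and $T=3$ is possible only for the process with
$$
\bar u=1\ \text{ on }(0,1),\qquad\bar u=-1\ \text{ on }(1,2),\qquad\bar u=1\ \text{ on }(2,3)
$$
and a single contact at $t=1$, where $\bar w(1-0)=4$.

This is a backlash process. Indeed, apply Theorem \ref{conv} with $u_\gamma=\bar u$. The limit equals $\bar z$ before $t=1$ and has $y(1)=w(1)=0$. Afterwards $y\le\bar y<0$, so it moves freely and equals $\bar z$. Thus $(\bar z,\bar u)$ is the only optimal process, among backlash processes as well as among MSMM processes.

Here $H=\sigma w+ru$. By (\ref{old}), $\sigma$ is constant and $r$ is affine with slope $-\sigma$ on each of $[0,1)$ and $(1,3]$. By (\ref{max}),
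$$
r\ge0\ \text{ on }(0,1),\qquad r\le0\ \text{ on }(1,2),\qquad r\ge0\ \text{ on }(2,3).
$$
If $r$ is continuous, then $r(1)=r(2)=0$. So $r=\sigma=0$ on $(1,3]$, and $\bar H=0$. Letting $t\uparrow1$ in (\ref{max}) gives $4\sigma(1-0)=0$. So $r=\sigma=0$ on $[0,1)$ too.
\end{proof}

The absence of the variable $x$ is immaterial. Append $\ddot x=u_2$, $|u_2|\le1$, with zero boundary data. Then $p$ is affine, and the maximum condition gives $\int_0^T|p|=\int_0^Tpu_2=p(T)v(T)+qx(T)$. This forces $p=q=0$ whenever $(x,v)(T)$ is zero or small, and the argument is unchanged.

Condition (A) holds in (\ref{ex}). The conditions of Theorem \ref{main} are satisfied with $\bar H=1$ and
$$
(\sigma,r)=\big(\tfrac14,\tfrac{1-t}4\big)\ \text{ on }[0,1),\qquad(\sigma,r)=(-1,\,t-2)\ \text{ on }(1,3].
$$
So $r$ jumps from $0$ to $-1$ at the impact.

The proof in \cite{PFS} loses this jump when it integrates the almost everywhere derivative of $\xi=-\dot r$ as if $\xi$ were absolutely continuous. The function $\xi$ contains the term $\gamma h_wy_+r$, where $h_w=1$ for $w>0$ and $h_w=0$ for $w<0$. It therefore jumps when $w$ changes sign while $y>0$ and $r\ne0$. The assumption $|E|=0$ does not exclude such instants.

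\subsection{Example 2}

We show that the hypothesis of Theorem \ref{extra}(a) cannot be omitted. Let $U$ be the closed unit disc. Let $\varphi:R\to[0,1]$ be smooth and positive exactly for $y<-2$. Consider
$$
\ddot x=1+\varphi(y)u_2-u_1,\qquad\ddot y=u_1-N,\qquad z_0=(0,-9/2,0,3).
$$
Take $\bar u=(-1,0)$ on $(0,3)$ and $\bar u=(-1/2,0)$ on $(3,4)$. The trajectory touches the wall only at $t=3$, with zero velocity, and solves (\ref{stiff}) for every $\gamma$. Put $z_1=\bar z(4)$, so that $y_1=-1/4$ and $w_1=-1/2$. Condition (A) holds.

To see that this process is optimal, let an MSMM process reach $z_1$ at a time $T\le4$. Adding the equations for $v$ and $w$ gives
\begin{equation}\label{bal}
T=4+\int_0^Td\nu-\int_0^T\varphi(y)u_2\,dt .
\end{equation}
As in Example 1, there is a first contact $b\le3$, and $w>0$ before it. On $[0,b)$ the function $w^2+2y$ starts at $0$ and has derivative $2w(1+u_1)\ge wu_2^2$. So $w\ge2$ on $K=\{t<b:y(t)<-2\}$. It follows that $|K|\le5/4$ and $w(b-0)^2\ge2\int_Ku_2^2$. By the Cauchy--Schwarz inequality,
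$$
\int_0^b\varphi(y)u_2\,dt\le w(b-0)\le\int_0^Td\nu .
$$
After $b$ we have $y\ge-2$. Indeed, moving from rest at the wall to a minimum below $-2$ takes at least $2\sqrt2$, rising from there to $y_1$ takes at least $\sqrt{7/2}$, and the sum exceeds $4$. So (\ref{bal}) gives $T\ge4$.

Now let $\lambda$ satisfy (i) and (ii) for this process. Then $p$ is affine with slope $-q$. Where $\bar y<-2$, the point $(-1,0)$ maximizes $(r-p)u_1+p\varphi u_2$ over the disc, so $p=0$ there. Hence $p\equiv q\equiv0$. On $(3,4)$ the control is interior to $U$, so $r=0$ and then $\sigma=0$. Thus $\lambda(\hat T)=0$.

\end{document}
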